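\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{Instance-Wise Acceleration of Gradient and Constant-Momentum Methods:\\ Tight Bounds for Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On quadratics, extrapolation schemes such as nonlinear acceleration speed up each individual run of gradient descent, and not only its worst case. We determine, up to absolute constants, how far this is possible on convex functions with $L$-Lipschitz gradient. Consider Nesterov's method with step size $1/L$ and constant momentum $1-1/\tau$, so that $\tau=1$ is gradient descent. Suppose that, on a given function and from a given starting point, it reaches relative accuracy $\epsilon$ in $N$ steps. We give an online scheme which knows only $L$, $\tau$ and $\epsilon$, and reaches relative accuracy $2\epsilon$ with
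\[
O\big(\min\{N,\ \sqrt{N\tau}\,\epsilon^{-1/6}\}\big)
\]
gradient evaluations. The bound is global and needs neither strong convexity nor second derivatives. For $\epsilon\le 1/216$ and $N\ge 96\tau$, we prove a matching lower bound for all first-order methods, including randomized ones, in high dimension. Every run of gradient descent thus admits a square-root speed-up at fixed accuracy, while for $\epsilon\le N^{-3}$ no method can guarantee more than a constant factor.
\end{abstract}

\section{Introduction}

Let $f:\reals^d\to\reals$ be a convex function with $L$-Lipschitz gradient, which attains its minimum $f^*$. The most common ways to minimize it have the form
\begin{equation}\label{eq:base}
x_{k+1}=y_k-\tfrac1L\nabla f(y_k),\qquad y_{k+1}=x_{k+1}+\beta(x_{k+1}-x_k),\qquad y_0=x_0,
\end{equation}
with $\beta\in[0,1)$. This is gradient descent when $\beta=0$, and the constant-momentum form of Nesterov's method \cite{nesterov} otherwise. We write $\tau=1/(1-\beta)$, and we call a point $x$ \emph{$\epsilon$-accurate} when
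\[
f(x)-f^*\le\epsilon\Delta,\qquad \Delta=f(x_0)-f^* .
\]

The word acceleration has two meanings. In optimization, it usually means a better worst-case rate over a class of functions. This says nothing about a function on which the slower method happens to do well. In numerical analysis, it means reaching sooner what a \emph{given} sequence would have reached. We call this second notion instance-wise acceleration.

Regularized nonlinear acceleration (RNA) \cite{rna}, a variant of Anderson's method \cite{anderson}, brings the second notion to optimization. Scieur, Oyallon, d'Aspremont and Bach \cite{online} asked for a generic accelerator that applies to momentum methods and works online, and they extended RNA accordingly. On quadratics their answer is instance-wise. Every multistep method applies a polynomial in the Hessian to the initial residual, and RNA without regularization selects the best polynomial of its degree. Now $t^N$ is uniformly within $\sqrt\epsilon/10$ of a polynomial of degree $O(\sqrt{N\log(1/\epsilon)})$ on $[-1,1]$ \cite{newman}. So if $N$ gradient steps give an $\epsilon$-accurate point on a quadratic, conjugate gradients find a $2\epsilon$-accurate one in $O(\sqrt{N\log(1/\epsilon)})$ steps. RNA does the same for the gradient norm.

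Beyond quadratics, this behavior is recovered in \cite{rna,online} only in the limit where $x_0$ tends to the minimizer and the number of steps is fixed. Two questions remain.
\begin{enumerate}
\item Can a run of \eqref{eq:base} be accelerated on every smooth convex function, from every starting point?
\item If so, what is the largest speed-up that any method can guarantee?
\end{enumerate}

\paragraph{Contributions.} We answer both questions up to absolute constants. The answer is
\begin{equation}\label{eq:C}
\mathcal C(N,\tau,\epsilon)=\min\big\{N,\ \sqrt{N\tau}\,\epsilon^{-1/6}\big\}.
\end{equation}
\begin{itemize}
\item We give an online scheme that takes $L$, $\beta$ and $\epsilon$ as inputs. Whenever the iterate $x_N$ of \eqref{eq:base} is $\epsilon$-accurate, it reports a $2\epsilon$-accurate point within $O(\mathcal C)$ gradient evaluations (Theorem~\ref{thm:upper}). It does not know $N$, and it stores a constant number of vectors.
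\item For $\epsilon\le1/216$ and $N\ge96\tau$, we build functions in high dimension on which $x_N$ is an exact minimizer, while every randomized first-order method needs $\Omega(\mathcal C)$ queries to be $2\epsilon$-accurate (Theorem~\ref{thm:lower}). This covers RNA, nonlinear conjugate gradients and quasi-Newton methods. When moreover $\epsilon\le(\tau/N)^3$, running \eqref{eq:base} unchanged is optimal up to a constant.
\item We obtain matching bounds, under similar restrictions, for predicting the iterate $x_N$ itself (Corollary~\ref{cor:predict}). We also show that no method can compete with the best multistep method chosen in hindsight, as RNA does on quadratics (Proposition~\ref{prop:hindsight}).
\end{itemize}

The exponent $1/6$ arises as follows, with $L=1$. The run travels a distance $O(\sqrt{N\tau\Delta})$. We replace it by about $m$ implicit steps, at a total cost of $n\approx\sqrt{N\tau m}$ gradients, and show that these land within $O(\sqrt{N\tau\Delta}/m)$ of $x_N$. Another $n$ steps of the fast gradient method then match $f(x_N)$ up to $O(\Delta/m^3)$, so $m\approx\epsilon^{-1/3}$ suffices.

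\subsection{Related work}

Barr\'e, Taylor and d'Aspremont \cite{barre} give non-asymptotic bounds for constrained Anderson acceleration, again for small perturbations of a linear map. Catalyst \cite{catalyst} is a generic accelerator for non-quadratic problems, but it turns one worst-case rate into another. Luner and Grimmer \cite{luner} study the worst-case effect of extrapolating the iterates of gradient descent. Grimmer, Shu and Wang \cite{spgm} optimize the worst case over functions consistent with the answers already received. Mudrik, Kaminer and Khargonekar \cite{mudrik} describe per-instance complexity as a minimum-time control problem. On the negative side, Delahaye and Germain-Bonne \cite{delahaye} showed that no transformation accelerates all convergent sequences. Their transformations only read the sequence, whereas our methods may query $f$ anywhere. We know of no earlier tight bound for instance-wise acceleration on smooth convex functions.

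Our proofs use several known ideas. First-order accuracy of implicit Euler steps for convex gradient flows, with no further regularity, is due to Rulla \cite{rulla} and to Nochetto, Savar\'e and Verdi \cite{nsv}. We need a version for the discrete momentum method, which we view as an inertial proximal algorithm \cite{alvarez}. Our inexact steps have the extragradient form of Solodov and Svaiter \cite{hpe}, with a stricter error criterion. A cost of $\sqrt h$ gradients for a step of length $h$ is familiar from stabilized Runge--Kutta methods \cite{rkc}. The lower bound is assembled from the max-functions of Nemirovsky and Yudin \cite{ny}, local smoothing \cite{guzman} and random rotations \cite{woodworth}.

\section{Acceleration of Momentum Methods}

After rescaling we assume $L=1$ and $f^*=0$. We use two published methods. Let $\Phi$ be convex, with an $L'$-Lipschitz gradient and a minimizer. Started at $z$, the fast gradient method (FGM) \cite{nesterov,tseng} uses $n$ gradients and returns $y$ with
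\begin{equation}\label{eq:fgm}
\Phi(y)-\Phi(u)\le 2L'\|z-u\|^2/n^2\qquad\text{for every }u .
\end{equation}
The method OGM-G of Kim and Fessler \cite{ogmg} uses $n$ gradients and returns $y$ with
\begin{equation}\label{eq:ogmg}
\|\nabla\Phi(y)\|^2\le 4L'\big(\Phi(z)-\min\Phi\big)/n^2 .
\end{equation}
Running one after the other to obtain a small gradient was suggested in \cite{nggd}.

\subsection{Proximal Form of the Iteration}

A convex function with $1$-Lipschitz gradient is a Moreau envelope \cite[Theorem 18.15]{bauschke}. That is, there is a closed proper convex function $F$ with
\[
f(y)=\min_x\ F(x)+\tfrac12\|x-y\|^2 .
\]
We have $F\ge f$ and $\inf F=0$. For $g=\nabla f(y)$,
\begin{equation}\label{eq:moreau}
g\in\partial F(y-g),\qquad F(y-g)=f(y)-\tfrac12\|g\|^2 .
\end{equation}
Let $F^\star$ be the conjugate of $F$, and define the Fenchel--Young gap
\[
B(x,w)=F(x)+F^\star(w)-\ip wx\ \ge 0 .
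\]
It is convex in $w$, it vanishes when $w\in\partial F(x)$, and $B(x,0)=F(x)$. For every $u$,
\begin{equation}\label{eq:approxsub}
F(u)\ge F(x)+\ip w{u-x}-B(x,w).
\end{equation}
Adding the subgradient inequality at $u$ gives
\begin{equation}\label{eq:approxmono}
\ip{v-w}{u-x}\ge-B(x,w)\qquad\text{whenever }v\in\partial F(u).
\end{equation}

Let $p_k=x_k-x_{k-1}$, with $p_0=0$, and let $\xi_k=\nabla f(y_{k-1})$. By \eqref{eq:moreau}, iteration \eqref{eq:base} reads
\begin{equation}\label{eq:inertial}
p_k=\beta p_{k-1}-\xi_k,\qquad \xi_k\in\partial F(x_k),\qquad k\ge1 .
\end{equation}
Put $w_k=-p_k/\tau$. Then $x_k=x_{k-1}-\tau w_k$ and $w_k=\beta w_{k-1}+(1-\beta)\xi_k$. Each momentum step is thus an inexact implicit step of length $\tau$ on $F$. We measure its error, and its error plus its kinetic energy, by
\[
\delta_k=B(x_k,w_k),\qquad S_k=\delta_k+\tfrac12\|p_k\|^2 .
\]

\subsection{Straightness of the Trajectory}

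Along gradient descent the gradient norm decreases. With momentum, neither the gradient norm nor the speed is monotone. The next proposition shows that $S_k$ is.

\begin{proposition}\label{prop:monotone}
The sequence $(S_k)_{k\ge1}$ is nonincreasing, and for $k\ge2$,
\begin{align}
\delta_k&\le(\tau-1)(S_{k-1}-S_k),\label{eq:delta}\\
F(x_k)-F(x_{k-1})&\le\tfrac\beta2\big(\|p_{k-1}\|^2-\|p_k\|^2\big)-\tfrac1\tau\|p_k\|^2.\label{eq:energy}
\end{align}
Moreover $\sum_{k\ge1}S_k\le\frac32\tau\Delta$, and hence $S_k\le\frac32\tau\Delta/k$.
\end{proposition}
\begin{proof}
Let $k\ge2$. By \eqref{eq:inertial}, $F(x_k)-F(x_{k-1})\le\ip{\xi_k}{p_k}=\beta\ip{p_{k-1}}{p_k}-\|p_k\|^2$. Young's inequality then gives \eqref{eq:energy}.

Let $B'=B(x_k,w_{k-1})$. Since $\xi_k-w_{k-1}=p_{k-1}-p_k$,
\begin{align*}
B'&=\delta_{k-1}+F(x_k)-F(x_{k-1})-\ip{w_{k-1}}{p_k}\le\delta_{k-1}+\ip{p_{k-1}-p_k}{p_k}\\
&\le\delta_{k-1}+\tfrac12\|p_{k-1}\|^2-\tfrac12\|p_k\|^2=S_{k-1}-S_k+\delta_k .
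\end{align*}
The function $B(x_k,\cdot)$ is convex and vanishes at $\xi_k$, so $\delta_k\le\beta B'$. Therefore $S_{k-1}-S_k\ge(1-\beta)B'\ge0$. This also gives \eqref{eq:delta}, because $\beta/(1-\beta)=\tau-1$.

For $k=1$, the same convexity gives $\delta_1\le\beta B(x_1,0)\le F(x_1)$. By \eqref{eq:moreau}, $S_1\le F(x_1)+\frac12\|p_1\|^2=\Delta$. Summing \eqref{eq:delta} and \eqref{eq:energy} over $k\ge2$ gives $\sum_{k\ge2}\delta_k\le(\tau-1)\Delta$ and $\sum_{k\ge2}\|p_k\|^2\le\tau\Delta$. The bound on $\sum_k S_k$ follows.
\end{proof}

On a stretch where $S_k$ barely decreases, the velocity is almost constant, and $w_k$ stays an approximate subgradient until the end of the stretch. We write $\bar\tau=\lceil\tau\rceil\le2\tau$.

\begin{proposition}\label{prop:straight}
For $1\le k\le l$,
\[
\tau B(x_l,w_k)+\frac12\sum_{i=k+1}^l\|p_i-p_k\|^2\le(7\tau+l-k)\,(S_k-S_{l+2\bar\tau}).
\]
\end{proposition}
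\begin{proof}
Let $k<l$ and $\sigma=S_k-S_l$. By definition,
\[
B(x_l,w_k)=\delta_k+F(x_l)-F(x_k)+\frac1\tau\sum_{i=k+1}^l\ip{p_k}{p_i}.
\]
We bound $F(x_l)-F(x_k)$ by summing \eqref{eq:energy}, and use the identity $2\ip{p_k}{p_i}-2\|p_i\|^2=\|p_k\|^2-\|p_i\|^2-\|p_i-p_k\|^2$. This gives
\[
B(x_l,w_k)+\frac1{2\tau}\sum_{i=k+1}^l\|p_i-p_k\|^2\le\delta_k+\frac\beta2\big(\|p_k\|^2-\|p_l\|^2\big)+\frac1{2\tau}\sum_{i=k+1}^l\big(\|p_k\|^2-\|p_i\|^2\big).
\]
For $k<i\le l$ we have $\frac12(\|p_k\|^2-\|p_i\|^2)\le\sigma-\delta_k+\delta_i$. Also $\sum_{i=k+1}^l\delta_i\le\tau\sigma$ by \eqref{eq:delta}. Hence
\begin{equation}\label{eq:twopoint}
\tau B(x_l,w_k)+(l-k-1)\delta_k+\frac12\sum_{i=k+1}^l\|p_i-p_k\|^2\le\tau\delta_l+(2\tau+l-k)(S_k-S_l).
\end{equation}

We first use \eqref{eq:twopoint} to bound a single $\delta_k$. By \eqref{eq:delta}, one of the $\bar\tau$ indices $l\in(k+\bar\tau,k+2\bar\tau]$ has $\delta_l\le S_k-S_{k+2\bar\tau}$. For this index, $l-k-1\ge\tau$ and $l-k\le4\tau$. So
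\[
\delta_k\le7(S_k-S_{k+2\bar\tau})\qquad\text{for every }k\ge1 .
\]
This is the claim for $l=k$. For $l>k$, we insert this bound on $\delta_l$ in \eqref{eq:twopoint}.
\end{proof}

\subsection{Online Acceleration}

The scheme replaces each block of iterations of \eqref{eq:base} by one implicit step. Given an integer $m\ge2$, the blocks $(k_{j-1},k_j]$ and the step lengths $h_j$ are
\[
k_0=2m\bar\tau,\qquad b_j=\lceil k_{j-1}/m\rceil,\qquad k_j=k_{j-1}+b_j,\qquad h_j=\tau b_j\qquad(j\ge1).
\]
These definitions give
\begin{equation}\label{eq:grid}
2\bar\tau\le\frac{k_{j-1}}m\le b_j\le\frac{2k_{j-1}}m,\qquad k_j\le2k_{j-1},\qquad b_j\le b_{j+1}\le2b_j,
\end{equation}
as well as $k_1\le6m\tau$, and $2k_j\le k_{j+m}\le8k_j$ for $j\ge0$.

\begin{center}
\fbox{\parbox{0.95\linewidth}{
\textbf{Algorithm 1: Instance-Wise Acceleration}\\[2pt]
\textbf{Data:} Starting point $x_0$. \quad\textbf{Parameters:} Momentum $\beta$, integer $m\ge2$.\\[4pt]
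\textbf{1.} Run \eqref{eq:base} for $k_1$ steps and report each iterate. Set $z_1=x_{k_1}$ and $v_1=(x_{k_0}-x_{k_1})/h_1$.\\[2pt]
\textbf{2.} For $j=2,3,\dots$
\begin{enumerate}
\item[(a)] Let $\Phi_j(u)=f(u)+\frac{\|u-z_{j-1}\|^2}{2(h_j-1)}$. From the extrapolated point $u_j^0=z_{j-1}-(h_j-1)v_{j-1}$, run $\lceil8\sqrt{h_j}\rceil$ steps of FGM on $\Phi_j$, then as many steps of OGM-G. Call the result $u_j$.
\item[(b)] Set $v_j=\nabla f(u_j)$ and $z_j=z_{j-1}-h_jv_j$.
\item[(c)] If $m$ divides $j$, run $\lceil\sqrt{m\tau k_j}\rceil$ steps of FGM on $f$ from $z_j$ and report the result.
\end{enumerate}
}}
\end{center}

\textbf{Computational Complexity.} Up to the end of iteration $J$, Algorithm 1 evaluates
\begin{equation}\label{eq:cost}
O\big(\sqrt{m\tau k_J}\big)
\end{equation}
gradients. Indeed, step 1 costs $k_1\le\sqrt{6m\tau k_J}$. Steps (a) and (b) cost $O(\sqrt{\tau b_j})$, and \eqref{eq:grid} gives $\sum_{j\le J}\sqrt{b_j}\le\sqrt{2m}\sum_{j\le J}b_j/\sqrt{k_j}\le2\sqrt{2mk_J}$. The costs of step (c) are bounded by a geometric sum, since $k_{j+m}\ge2k_j$.

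\subsection{Tracking the Trajectory}

The point $z_j$ predicts the iterate $x_{k_j}$, which is never computed when $j\ge2$. In the proof below, the errors of the inner solver add in squares and are proportional to the change of velocity. This is why constant relative accuracy suffices in step (a), and no logarithm appears.

\begin{proposition}\label{prop:track}
For every $J\ge1$, we have $\|z_J-x_{k_J}\|^2\le2600\,k_J\tau\Delta/m^2$.
\end{proposition}
\begin{proof}
\emph{Inner error.} For $j\ge2$, let $e_j=u_j-v_j-z_j=(h_j-1)\nabla\Phi_j(u_j)$. By \eqref{eq:moreau}, $v_j\in\partial F(z_j+e_j)$. Let $u_j^*$ minimize $\Phi_j$. Since $h_j\ge2$, the gradient of $\Phi_j$ is $2$-Lipschitz. So \eqref{eq:fgm} and \eqref{eq:ogmg} give
\[
\|e_j\|\le h_j\,\frac{\sqrt{32}}{64h_j}\,\|u_j^0-u_j^*\|\le\tfrac1{10}\|u_j^0-u_j^*\| .
\]
Strong convexity of $\Phi_j$ gives $\|u_j-u_j^*\|\le\|e_j\|$, and $u_j-u_j^0=e_j-(h_j-1)(v_j-v_{j-1})$. Hence $\|u_j^0-u_j^*\|\le2\|e_j\|+h_j\|v_j-v_{j-1}\|$, and
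\begin{equation}\label{eq:inner}
\|e_j\|\le\tfrac18h_j\|v_j-v_{j-1}\| .
\end{equation}

\emph{Propagation.} Let $\bar w_j=(x_{k_{j-1}}-x_{k_j})/h_j$, which is the average of $w_k$ over block $j$. Define
\[
r_j=z_j-x_{k_j},\qquad a_j=h_j(v_j-\bar w_j),\qquad B_j=B(x_{k_j},\bar w_j),\qquad V_j=h_j^2\|\bar w_j-\bar w_{j-1}\|^2 .
\]
Then $r_1=a_1=0$, and $r_{j-1}=r_j+a_j$ for $j\ge2$. By \eqref{eq:approxmono}, $\ip{a_j}{r_j+e_j}\ge-h_jB_j$. Therefore
\begin{align*}
\|r_j\|^2-\|r_{j-1}\|^2&=-2\ip{a_j}{r_j}-\|a_j\|^2\le2h_jB_j+2\ip{a_j}{e_j}-\|a_j\|^2\\
&\le2h_jB_j+2\|e_j\|^2-\tfrac12\|a_j\|^2 .
\end{align*}
By \eqref{eq:inner} and $h_j\le2h_{j-1}$, we have $8\|e_j\|\le\|a_j\|+2\|a_{j-1}\|+\sqrt{V_j}$. Cauchy--Schwarz gives $2\|e_j\|^2\le\frac3{16}(\|a_j\|^2+\|a_{j-1}\|^2+V_j)$. When we sum over $j$, each $\|a_j\|^2$ with $j\ge2$ has a negative coefficient, so
\begin{equation}\label{eq:sum}
\|r_J\|^2\le\sum_{j=2}^J\Big(2h_jB_j+\tfrac3{16}V_j\Big).
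\end{equation}

\emph{Summation.} Let $\sigma_j=S_{k_{j-2}}-S_{k_{j+1}}$. We apply Proposition~\ref{prop:straight} with $l=k_j$, noting that $k_j+2\bar\tau\le k_{j+1}$ and $\tau\le b_j/2$. Averaging over $k$ in block $j$, and using the convexity of $B(x_{k_j},\cdot)$, gives $h_jB_j\le\frac92b_j^2\sigma_j$. Taking $k=k_{j-2}$ instead gives
\[
\sum_{i=k+1}^{k_j}\|p_i-p_k\|^2\le11b_j\sigma_j .
\]
The vectors $-\tau\bar w_j$ and $-\tau\bar w_{j-1}$ are the averages of $p_i$ over the two blocks. By Jensen's inequality, $\tau^2\|\bar w_j-\bar w_{j-1}\|^2\le(2/b_{j-1})\cdot11b_j\sigma_j\le44\sigma_j$, that is, $V_j\le44b_j^2\sigma_j$. So \eqref{eq:sum} gives $\|r_J\|^2\le18\sum_{j=2}^Jb_j^2\sigma_j$.

Finally, $\sigma_j$ is the sum of $S_i-S_{i+1}$ over $k_{j-2}\le i<k_{j+1}$. On this range $b_j\le4i/m$ by \eqref{eq:grid}, and each $i$ lies in at most three such ranges. Summation by parts and Proposition~\ref{prop:monotone} give
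\[
\sum_{j=2}^Jb_j^2\sigma_j\le\frac{48}{m^2}\sum_{1\le i<k_{J+1}}i^2(S_i-S_{i+1})\le\frac{48\,k_{J+1}}{m^2}\sum_{i\ge1}S_i\le\frac{144\,k_J\tau\Delta}{m^2},
\]
and $18\cdot144\le2600$.
\end{proof}

\subsection{Convergence Rate}

We can now answer the first question.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $f$ be convex, with a $1$-Lipschitz gradient and a minimizer. Let $\beta\in[0,1)$ and $\epsilon\in(0,1)$, and suppose that the iterate $x_N$ of \eqref{eq:base} is $\epsilon$-accurate for some $N\ge1$. Then Algorithm 1 with $m=\lceil30\epsilon^{-1/3}\rceil$ reports a $2\epsilon$-accurate point within $C\,\mathcal C(N,\tau,\epsilon)$ gradient evaluations.
\end{theorem}
\begin{proof}
If $N\le k_1$, step 1 reports $x_N$ after $N\le\sqrt{6m\tau N}$ evaluations, and we are done. Assume $N>k_1$, so that $N\ge2m\tau$. Let $J$ be the first positive multiple of $m$ with $K:=k_J\ge N$. Then $K\le8N$. By \eqref{eq:cost}, iteration $J$ ends after $O(\sqrt{m\tau N})$ evaluations, which is also $O(N)$. It remains to show that the point $y$ reported at this iteration is $2\epsilon$-accurate.

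The iterate $x_K$ need not be $\epsilon$-accurate, but it stays close to a point that is. Let $u=x_N-\nabla f(x_N)$. By \eqref{eq:moreau}, $f(u)\le F(u)\le\epsilon\Delta$ and $\|x_N-u\|^2\le2\epsilon\Delta$. Since $x_{k-1}=x_k+\tau w_k$, inequality \eqref{eq:approxsub} gives
\[
\|x_k-u\|^2-\|x_{k-1}-u\|^2\le2\tau\ip{w_k}{u-x_k}\le2\tau(\epsilon\Delta+\delta_k).
\]
We sum over $N<k\le K$. By Proposition~\ref{prop:monotone}, $2\tau\sum_{k>N}\delta_k\le2\tau^2S_N\le3\tau^3\Delta/N\le N\tau\Delta/m^2$. Hence
\[
\|x_K-u\|^2\le K\tau\Delta\,(2\epsilon+m^{-2}).
\]
With Proposition~\ref{prop:track}, this gives $\|z_J-u\|^2\le K\tau\Delta\,(4\epsilon+5202\,m^{-2})$. By \eqref{eq:fgm},
\[
f(y)\le f(u)+\frac{2\|z_J-u\|^2}{m\tau K}\le\Big(\epsilon+\frac{8\epsilon}m+\frac{10404}{m^3}\Big)\Delta\le2\epsilon\Delta .\qedhere
\]
\end{proof}

The theorem makes no assumption on why the original run succeeds. For gradient descent at any fixed accuracy, it turns $N$ into $O(\sqrt N)$. The factor $\epsilon^{-1/6}$ is much larger than the factor $\sqrt{\log(1/\epsilon)}$ of the quadratic case, and the next section shows that it is necessary.

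\section{Lower Bound for First-Order Methods}

A first-order method queries points $y$ and receives $f(y)$ and $\nabla f(y)$. Each query is a measurable function of the earlier answers and of a random seed. The output counts as a query. We do not restrict the queries to the span of the gradients, or to a bounded set.

\subsection{The Hard Function}

One coordinate of our function acts as a clock. As it advances, it exposes $m$ small problems of $q$ variables each, one after the other. Iteration \eqref{eq:base} solves each of them in passing. A faster method can move the clock straight to the end, but it then meets a nearly flat term which vanishes only when all $mq$ variables have been found.

Fix integers $m,q\ge1$, and set
\[
\alpha=(mq)^{-1/2},\qquad\omega=\sqrt{mq^3},\qquad\text{so that}\qquad\alpha\omega=q,\qquad\alpha m=\omega/q^2 .
\]
The points $20j\omega$, for $1\le j<m$, cut the real line into closed intervals $I_1,\dots,I_m$, ordered from left to right. Let $\phi$ be the continuous function with slope $-\alpha(2m-j)$ on $I_j$ and $\phi(20m\omega)=2q$. Let $\phi_j$ be the affine function equal to $\phi$ on $I_j$. Then $\phi=\max_j\phi_j$ is decreasing, and
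\begin{equation}\label{eq:margin}
\phi(s)-\phi_j(s)\ge\alpha\dist(s,I_j).
\end{equation}

Let $e_0$ and $e_{ji}$, for $1\le j\le m$ and $1\le i\le q$, be orthonormal vectors of $\reals^d$. We write $s=\ip{e_0}x$ for the clock and $u_{ji}=\ip{e_{ji}}x$. Let $\rho_{ji}=2i-2(j-1)/m$. These numbers take each of the values $2t/m$, $t=1,\dots,mq$, exactly once. Let $H(x)$ be the maximum of $0$ and of all the affine pieces
\[
\text{(A)}\quad\phi_j(s),\qquad\qquad\text{(B)}\quad\phi_j(s)+2i-u_{ji},\qquad\qquad\text{(C)}\quad\frac{\rho_{ji}-u_{ji}}m .
\]
Every piece has a gradient of norm at most $2\alpha m+1\le3\omega$. For a radius $R\ge3\omega$, we define
\begin{equation}\label{eq:hard}
f(y)=\min_{\|x\|\le R}\ H(x)+\tfrac12\|x-y\|^2,\qquad x_0=0 .
\end{equation}
This function is convex and nonnegative, with $1$-Lipschitz gradient $\nabla f(y)=y-x$, where $x$ attains the minimum. Also
\begin{equation}\label{eq:gap}
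f(0)\le H(0)=\phi(0)+2q\le4q+2\alpha m\cdot20m\omega\le44m^2q .
\end{equation}

\subsection{Behavior of the Momentum Method}

\begin{proposition}\label{prop:fast}
Let $\tau\le q$, $N\ge24mq^2/\tau$ and $R\ge3\omega N\tau$. Then iteration \eqref{eq:base} on the function \eqref{eq:hard} satisfies $f(x_N)=0$.
\end{proposition}
\begin{proof}
First drop the constraint $\|x\|\le R$. The iterates then satisfy \eqref{eq:inertial} with $\xi_k\in\partial H(x_k)$. So $\|p_k\|\le3\omega\tau$ and $\|x_k\|\le R$ for $k\le N$. The constraint therefore does not change the first $N$ iterates, and we ignore it.

The gradients of all pieces have nonpositive coordinates. Hence all coordinates of $p_k$ and $x_k$ are nonnegative, and those of $x_k$ are nondecreasing in $k$. The clock $s_k$ advances by at most $2\alpha m\tau=2\tau\omega/q^2$ per step.

\emph{Each small problem is solved in passing.} Call the open interval $\big((20j-18)\omega,(20j-2)\omega\big)$ the core of $I_j$. Suppose the clock has crossed it, and let $x_a,\dots,x_{a+T}$ be the iterates with $s_k$ in the core. The core has length $16\omega$, so
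\begin{equation}\label{eq:long}
T\ge8q^2/\tau-2\ge6q^2/\tau .
\end{equation}
Let $v_k$, $p_k'$ and $\xi_k'$ in $\reals^q$ collect the coordinates $u_{j1},\dots,u_{jq}$ of $x_k$, $p_k$ and $\xi_k$. Let $G(v)=\max_i(2i-v^{(i)})$. We claim that $G(v_{a+T})\le0$.

Suppose not. By monotonicity, $G(v_k)>0$ for $a\le k\le a+T$. In the core we have $\phi_j>2q$, and $\phi_j>\phi_{j'}+2q$ for $j'\ne j$ by \eqref{eq:margin}. So the only pieces active at these iterates are of type (B) with index $j$, and $\xi_k'\in\partial G(v_k)$. Define
\[
\zeta_k=v_k+(\tau-1)p_k',\qquad v^*=\zeta_a+4q\mathbf 1,\qquad E_k=\tfrac12\|\zeta_k-v^*\|^2+\tau(\tau-1)G(v_k).
\]
By \eqref{eq:inertial}, $\zeta_k=\zeta_{k-1}-\tau\xi_k'$. Since $\zeta_a\ge0$, we have $G(v^*)\le-2q$. For $a<k\le a+T$,
\begin{align*}
\tfrac12\|\zeta_k-v^*\|^2-\tfrac12\|\zeta_{k-1}-v^*\|^2&\le\tau\ip{\xi_k'}{v^*-v_k}+\tau(\tau-1)\ip{\xi_k'}{v_{k-1}-v_k}\\
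&\le\tau\big(G(v^*)-G(v_k)\big)+\tau(\tau-1)\big(G(v_{k-1})-G(v_k)\big),
\end{align*}
so $E_k\le E_{k-1}-2q\tau$. But $E_a\le8q^3+2\tau^2q\le10q^3$ and $E_{a+T}\ge0$. Thus $T\le5q^2/\tau$, which contradicts \eqref{eq:long}.

It follows that, once $s_k\ge20m\omega$, we have $u_{ji}\ge2i\ge\rho_{ji}$ for all $j$ and $i$.

\emph{The clock reaches the end.} Let $k^*$ be the first index with $\phi(s_k)\le0$, possibly infinite, and let $1\le k<k^*$. If $s_k<20m\omega$, then $\phi(s_k)>2q$ and the pieces (C) are at most $2q$. Otherwise $\phi(s_k)>0$ and the pieces (C) are at most $0$. In both cases, only pieces (A) and (B) are active, so the clock coordinate of $\xi_k$ is at most $-\alpha m$. Therefore
\[
s_k\ge\alpha m\tau\sum_{i=1}^k(1-\beta^i)\ge\frac{\omega\tau}{q^2}(k-\tau)\qquad\text{for }k<k^* .
\]
The function $\phi$ vanishes at $20m\omega+2\omega/m\le22m\omega$. So $k^*\le22mq^2/\tau+\tau+1\le24mq^2/\tau\le N$. From index $k^*$ on, every piece is at most $0$, and $f(x_N)\le H(x_N)=0$.
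\end{proof}

\subsection{Behavior of an Arbitrary Method}

We now fix $e_0$ and draw the orthonormal family $(e_{ji})$ uniformly at random in its orthogonal complement. The next proposition shows that a query then reveals at most three of these vectors.

\begin{proposition}\label{prop:slow}
Suppose that $H$ vanishes somewhere in the ball of radius $R$, and that $d\ge1+mq+10(mq)^2(16mR)^2$. For every first-order method, with probability at least $9/10$, each of its first $\lfloor mq/6\rfloor$ queries $y$ satisfies
\[
f(y)\ge\frac q{2m}\qquad\text{and}\qquad\|y-x^*\|\ge\frac\omega5\quad\text{for every minimizer }x^* .
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the projection on the ball. For a set $\mathcal K$ of pairs $(j,i)$, define $f_{\mathcal K}$ as in \eqref{eq:hard}, after deleting the pieces (B) and (C) whose pair is not in $\mathcal K$.

\emph{A simulated oracle.} We maintain a set $\mathcal K$ of revealed pairs, initially empty. Given a query $y$, call $j$ \emph{near} if the clock coordinate of $\Pi(y)$ is within $6\omega$ of $I_j$. At most two values of $j$ are near. For each of them, select the unrevealed pair $(j,i)$ with the largest $i$, if there is one. Among all other unrevealed pairs, select the one with the largest $\rho_{ji}$. Add the selected pairs to $\mathcal K$, and answer with the value and gradient of $f_{\mathcal K}$ at $y$.

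In this simulation, each query depends only on the seed and on the vectors revealed before it. Conditionally on these, each unrevealed $e_{ji}$ is uniform on the unit sphere of a subspace of dimension at least $d-1-mq$. By Chebyshev's inequality and a union bound, with probability at least $9/10$, each of the first $\lfloor mq/6\rfloor$ queries satisfies
\begin{equation}\label{eq:small}
|\ip{e_{ji}}y|\le\frac{\|y\|}{16mR}\qquad\text{for all pairs unrevealed before }y .
\end{equation}
We work on this event.

\emph{The simulated answers are correct.} Let $x$ attain the minimum in \eqref{eq:hard} for the query $y$. The optimality condition is $x=\Pi(y-g)$, where $g$ is a convex combination of gradients of pieces active at $x$. Thus $x=(y-g)/\lambda$ with $\lambda=\max\{1,\|y-g\|/R\}$. Since $\|g\|\le R$, we have $\lambda\ge\|y\|/(2R)$. Let $\gamma_{ji}=-\ip{e_{ji}}g\in[0,1]$. By \eqref{eq:small}, the coordinates of $x$ satisfy
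\begin{equation}\label{eq:coord}
-\frac1{8m}\le u_{ji}\le\frac1{8m}+\gamma_{ji}\qquad\text{for all pairs unrevealed before }y .
\end{equation}

Suppose that the piece (B) of such a pair is active at $x$. Its value is at least $\phi(s)$ and at most $\phi_j(s)+3q$, so $\dist(s,I_j)\le3\omega$ by \eqref{eq:margin}. As $\|x-\Pi(y)\|\le\|g\|\le3\omega$, the index $j$ is near. If some pair $(j,i')$ with $i'>i$ were also unrevealed, its piece (B) would be larger by at least $2-1-\frac14>0$, by \eqref{eq:coord}. So $(j,i)$ is one of the pairs selected for a near index.

All the other unrevealed pairs therefore have $\gamma_{ji}\le1/m$. By \eqref{eq:coord}, their coordinates $u_{ji}$ differ by at most $\frac5{4m}$, while their values $\rho_{ji}$ differ by at least $\frac2m$. Among them, only the selected pair can have an active piece (C).

Hence every piece active at $x$ is kept in $f_{\mathcal K}$ after the update. The point $x$ then satisfies the optimality condition for $f_{\mathcal K}(y)$, with the same value. So $f$ and $f_{\mathcal K}$ give the same answer at $y$. By induction, the true run and the simulated run coincide.

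\emph{The queries are far from optimal.} After each of these queries, at least $mq/2$ pairs are still unrevealed, and they have $\gamma_{ji}=0$. One of them has $\rho_{ji}\ge q$. By \eqref{eq:coord},
\[
f(y)\ge H(x)\ge\frac1m\Big(q-\frac1{8m}\Big)\ge\frac q{2m}.
\]
A minimizer $x^*$ lies in the ball and has $H(x^*)=0$, so $\ip{e_{ji}}{x^*}\ge\rho_{ji}$. If $\|y\|>2R$, then $\|y-x^*\|>R\ge\omega$. Otherwise, summing over the unrevealed pairs and using \eqref{eq:small},
\[
\|y-x^*\|^2\ge\sum_{t=1}^{\lceil mq/2\rceil}\Big(\frac tm\Big)^2\ge\frac{mq^3}{24}=\frac{\omega^2}{24}.\qedhere
\]
\end{proof}

\subsection{Optimal Complexity}

The two propositions answer the second question.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $\beta\in[0,1)$, $0<\epsilon\le1/216$ and $N\ge96\tau$. There is a distribution over convex functions with $1$-Lipschitz gradient, in dimension polynomial in $N$, such that:
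\begin{enumerate}
\item on each of them, the iterate $x_N$ of \eqref{eq:base} started at $x_0=0$ is a minimizer;
\item for every randomized first-order method, with probability at least $9/10$, none of its first $\lfloor c\,\mathcal C(N,\tau,\epsilon)\rfloor$ queries is $2\epsilon$-accurate.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $R=3\omega N\tau$ and
\begin{equation}\label{eq:params}
m=\Big\lfloor\min\Big\{\frac{\epsilon^{-1/3}}6,\ \frac N{96\tau}\Big\}\Big\rfloor\ge1,\qquad q=\Big\lfloor\sqrt{\frac{N\tau}{24m}}\Big\rfloor .
\end{equation}
The square root is at least $2\tau$, so $q\ge\tau$ and $24mq^2\le N\tau\le96mq^2$. Proposition~\ref{prop:fast} gives the first claim. By Proposition~\ref{prop:slow} and \eqref{eq:gap}, with probability at least $9/10$, the first $\lfloor mq/6\rfloor$ queries satisfy
\[
\frac{f(y)}\Delta\ge\frac1{88m^3}\ge\frac{216}{88}\,\epsilon>2\epsilon .
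\]
Finally $mq\ge\sqrt{mN\tau/96}$, which is at least a constant times $\mathcal C(N,\tau,\epsilon)$.
\end{proof}

Strong convexity with an unrestricted condition number does not change this bound. Replace $f$ by $(f+\frac\mu2\|\cdot\|^2)/(1+\mu)$, whose oracle can be computed from that of $f$. By continuity, for small enough $\mu>0$ the iterate $x_N$ is $\epsilon$-accurate and the second claim still holds.

\section{Extrapolation and Tuning in Hindsight}

\textbf{Predicting the iterates.} Sometimes the iterate $x_N$ is itself the goal, as when early stopping is used for regularization. The proof of Proposition~\ref{prop:monotone} gives $\|x_N-x_0\|^2\le N\sum_k\|p_k\|^2\le3N\tau\Delta$, which sets the scale for the error.

\begin{corollary}\label{cor:predict}
Let $0<\eta\le1/400$ and $N\ge96\tau$. Consider the task of finding $z$ with $\|z-x_N\|\le\eta\sqrt{N\tau\Delta}$, for convex functions with a $1$-Lipschitz gradient and a minimizer, in unrestricted dimension. It takes
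\[
\Theta\big(\min\{N,\sqrt{N\tau/\eta}\}\big)
\]
queries in the worst case. The upper bound is deterministic, and the lower bound holds for randomized methods that succeed with probability $1/2$.
\end{corollary}
\begin{proof}
Run Algorithm 1 with $m=\lceil55/\eta\rceil$. If $N\le k_1$, it computes $x_N$. Otherwise return $z_J$, where $J$ is the last index with $k_J\le N$. We have $N-k_J\le2k_J/m$, and $\|p_i\|^2\le2S_i\le3\tau\Delta/k_J$ for $i\ge k_J$. So $\|x_N-x_{k_J}\|^2\le12N\tau\Delta/m^2$. With Proposition~\ref{prop:track}, $\|z_J-x_N\|\le55\sqrt{N\tau\Delta}/m$. The cost is bounded as in Theorem~\ref{thm:upper}.

For the lower bound, replace $\epsilon^{-1/3}/6$ by $1/(400\eta)$ in \eqref{eq:params}. Then $N\tau\Delta\le96\cdot44\,m^3q^3\le(65m\omega)^2$, so $\eta\sqrt{N\tau\Delta}<\omega/5$. Since $x_N$ is a minimizer, Proposition~\ref{prop:slow} applies.
\end{proof}

\textbf{Competing with all multistep methods.} On quadratics, RNA competes with the best multistep method for the instance, and not just with a given one. This stronger property has no analogue for smooth convex functions, even against two gradient evaluations.

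\begin{proposition}\label{prop:hindsight}
For every $n$ there is a distribution over strongly convex functions with $1$-Lipschitz gradient, in high enough dimension, with the following properties for $x_0=0$. For each function there is $\theta>0$ such that the minimizer is a linear combination of $g=\nabla f(0)$ and $\nabla f(-\theta g)$. For every randomized first-order method, with probability at least $4/5$, none of its first $n$ queries is $\frac1{200}$-accurate.
\end{proposition}
\begin{proof}
Let $f_0$ be the random function \eqref{eq:hard} with $m=1$, $q=6n$ and $R$ large. Let $f_1=\frac12f_0+\frac\mu2\|\cdot\|^2$, where $0<\mu\le\frac14$ and $\mu R^2\le q/4$. Then $\min f_1\le q/8$ and $f_1(0)\le22q$. By Proposition~\ref{prop:slow}, with probability at least $9/10$, the first $n$ queries to $f_1$ have values at least $q/4$. They are then not $\frac1{200}$-accurate.

For $y=0$, the minimum in \eqref{eq:hard} is attained at $\alpha e_0+e_{1q}$, where a single piece is active. So $f_0$ is affine near $0$. With $g=\nabla f_1(0)\ne0$, we get $\nabla f_1(-\theta g)=(1-\mu\theta)g\ne0$ on some interval $0\le\theta\le\theta_0$. Draw $\theta$ uniformly in $[\theta_0/2,\theta_0]$, independently of everything else. Let $x^*$ minimize $f_1$, and let $\chi$ be a smooth cutoff, equal to $1$ near $-\theta g$ and supported in the ball of radius $r$ around this point. Set
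\[
f(x)=f_1(x)+\gamma\,\chi(x)\ip{x^*}{x+\theta g}.
\]
For small $r$, this ball contains neither $0$ nor $x^*$, and with probability at least $9/10$ it contains none of the $n$ queries made on $f_1$. On that event the runs on $f$ and $f_1$ coincide. For small $\gamma>0$, the function $f$ is strongly convex with $1$-Lipschitz gradient and minimizer $x^*$. Finally $\nabla f(-\theta g)=(1-\mu\theta)g+\gamma x^*$.
\end{proof}

\textbf{Scope.} Our results concern step size $1/L$ and constant momentum, and we have not optimized the constants or run experiments. The upper bound is for Algorithm 1, and we do not claim it for the coefficients computed by RNA. The coefficients of Algorithm 1 are fixed in advance, so data-dependent coefficients improve the guarantee \eqref{eq:C} by at most a constant factor. Our hard functions do not have a Lipschitz Hessian, and the lower bound does not conflict with the local results of \cite{rna,online}. How the exponent $1/6$ changes under a bound on the third derivative remains open.

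\end{document}
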